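# A Polynomial Complexity Bound of a CHKS Smoothing Method for Monotone LCP, and a Lower Bound for Deterministic Newton-Type Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hotta and Yoshise proved a bound of $O(n\bar\gamma^4/\epsilon^4)$ Newton iterations for a smoothing method for monotone linear complementarity problems. We give a predictor-corrector method with the same Newton system that finds an $\epsilon$-solution from any starting point in $O\big(1+\sqrt n\log(1+\sqrt{\Gamma/(n\epsilon)})\big)$ iterations. We assume only that the problem is monotone and has a solution, whose $\ell_1$-norm $\Gamma\le\bar\gamma$ need not be known. We also show that every deterministic method that accesses the matrix only by solving Newton systems, one right-hand side at a time, needs this order of systems in the worst case, or order $n$ if that is smaller.

## 1 Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $(x,y)\in\mathbb R^{2n}$ with

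$$y=Mx+q,\qquad (x,y)\ge0,\qquad x_iy_i=0\quad(i=1,\dots,n).\tag{1}$$

We call $(x,y)$ an *$\epsilon$-solution* if $y=Mx+q$ and $|\min\{x_i,y_i\}|\le\epsilon$ for all $i$. Our hypotheses are as follows.

**Assumption 1.1** *(1) $M$ is positive semidefinite, not necessarily symmetric.*

*(2) The LCP has a solution $(x^*,y^*)$. We write $\Gamma:=\|x^*\|_1+\|y^*\|_1$.*

A feasible monotone LCP is solvable [3], so part (2) is weaker than the existence of a feasible interior point.

Smoothing methods replace the last two conditions in (1) by smooth equations. A standard choice is the Chen-Harker-Kanzow-Smale (CHKS) function

$$\Phi_i(\mu,x,y):=x_i+y_i-\sqrt{(x_i-y_i)^2+4\mu^2}.$$

As in interior point methods, the main work is to solve *Newton systems*

$$\begin{pmatrix}-M&I\\ D_x&D_y\end{pmatrix}\begin{pmatrix}\Delta x\\ \Delta y\end{pmatrix}=\begin{pmatrix}r_1\\ r_2\end{pmatrix},\tag{2}$$

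where $D_x,D_y$ are nonnegative diagonal matrices and $D_x+D_y$ is nonsingular.

Improving on [7], Hotta and Yoshise [9] traced the trajectory $\Phi(\mu,x,y)=-\mu h$ of [8] down to $\mu<\epsilon$. When $h$ is the vector of ones, their method takes $O(n\bar\gamma^4/\epsilon^4)$ Newton iterations. Here $\bar\gamma\ge\Gamma$ depends on a feasible interior point and on the start. They left the construction of a polynomial smoothing method open.

Bounds logarithmic in $1/\epsilon$ are known in related settings. Those of Burke and Xu [2] depend on a condition number of $M$. The polynomial method of Xu and Burke [17] keeps its iterates positive. Dai, Diao, Liu and Zhang [4] recently proved an $O(\sqrt\nu\log(1/\epsilon))$ bound for a smoothing Newton method for linear optimization over a symmetric cone of rank $\nu$. Their analysis rests on a minimax formulation of that problem and does not treat the general monotone LCP.

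Define

$$F(n,\rho):=\sqrt n\,\log\big(1+\sqrt{\rho/n}\big),$$

and note that $F(n,\rho)\le\sqrt\rho$. We prove three results.

- Under Assumption 1.1, a CHKS smoothing method finds an $\epsilon$-solution from any starting point in $O(1+F(n,\Gamma/\epsilon))$ iterations (Theorem 4.3). The bound is logarithmic in $1/\epsilon$. It is also $O(1+\sqrt{\Gamma/\epsilon})$ in every dimension.
- In the setting of [9], with the same trajectory and an initial neighborhood of radius at most $1/2$, our step rule alone lowers $O(n\bar\gamma^4/\epsilon^4)$ to $O(\sqrt{\bar\gamma/\epsilon})$ (Corollary 4.4).
- A deterministic method that learns about $M$ only by solving systems (2) needs $\Omega(\min\{n,F(n,\Gamma/\epsilon)\})-2$ of them in the worst case (Theorem 5.3).

For $\Gamma\gg n\epsilon$, our upper bound has the order known for interior point methods [12, 18]. The third result shows that no deterministic method in this model can improve that order while it is below $n$. The lower bounds in [1, 5] concern methods that stay near a central path. Ours places no restriction on the iterates.

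Section 2 states the algorithm, and Section 3 prepares the estimates for its analysis. The upper bounds are proved in Section 4 and the lower bound in Section 5. Section 6 discusses the scope of the results.

We write $e$ for the vector of ones and $\|\cdot\|$ for the Euclidean or spectral norm. Products, quotients, inverses and logarithms of vectors are taken componentwise. Arithmetic, including square roots, is exact.

## 2 A predictor-corrector smoothing method with a variable shift

We use the system of [8, 9],

$$y=Mx+q,\qquad\Phi(\mu,x,y)=-\mu h,\tag{3}$$

but let both $\mu>0$ and $h>0$ vary. Its *parameter* is $p=(\tau,h)$, where $\tau=1/\mu$. Put

$$r(p):=\tau q+(I-M)h/2 .$$

In the variables $u=x/\mu+h/2$ and $v=y/\mu+h/2$, the system (3) reads

$$v=Mu+r(p),\qquad uv=e,\qquad (u,v)>0.\tag{4}$$

Thus (3) describes centers of perturbed problems, as noted in [9]. Mizuno, Todd and Ye [13] studied such families for linear programming. The map $r$ is linear in $p$, and our algorithm moves $p$ along line segments.

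Let $(\mu,x,y)$ be an iterate with $y=Mx+q$. Its *scaling vector* $w>0$ is defined by $w-w^{-1}=(x-y)/\mu$. The partial derivatives of $\Phi$ at the iterate are

$$D_x=\operatorname{diag}\frac{2w^{-1}}{w+w^{-1}},\qquad D_y=\operatorname{diag}\frac{2w}{w+w^{-1}},\qquad\Phi_\mu=-\frac{4e}{w+w^{-1}}.$$

The *Newton point* $(\mu^+,x^+,y^+)$ for a parameter $p^+=(1/\mu^+,h^+)$ is defined by $y^+=Mx^++q$ and

$$\Phi+(\mu^+-\mu)\Phi_\mu+D_x(x^+-x)+D_y(y^+-y)=-\mu^+h^+.\tag{5}$$

This has the form (2). It is the system (6) of [9] with $\sigma_\mu=\mu^+/\mu$, $\sigma_\phi=0$ and $h=h^+$, except that we allow $\mu^+>\mu$.

By homogeneity, $\Phi=\mu\Phi_\mu+D_xx+D_yy$. Also $D_x+D_y=2I$. Hence the Newton point is

$$x^+=\mu^+\big(w(e+d)-h^+/2\big),\qquad y^+=\mu^+\big(w^{-1}(e-d)-h^+/2\big),\tag{6}$$

where $d=d(w,p^+)$ solves

$$w^{-1}(e-d)=M\big(w(e+d)\big)+r(p^+).\tag{7}$$

With $W=\operatorname{diag}w$, the matrix $I+WMW$ is nonsingular. So $d(w,p^+)$ is unique, and it is affine in $p^+$.

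The following procedure moves the current parameter $p$, together with the iterate, toward a target $\hat p$. Its step length follows the largest-step principle of interior point methods [6].

**Procedure Trace$(\hat p,K)$.** Repeat the following iteration until $\theta=1$ or $K$ iterations have been made. If $\theta=1$ occurs, we say that the call *arrives*.

1. Compute the corrector $d(w,p)$ and the predictor $d(w,\hat p)$.
2. Find the largest $\theta\in[0,1]$ with $\|(1-\theta)d(w,p)+\theta d(w,\hat p)\|\le1/4$.
3. Set $p:=(1-\theta)p+\theta\hat p$, and replace the iterate by the Newton point for this $p$.

We abbreviate $[\mu,\nu]:=(1/\mu,\,(2\nu/\mu)e)$. The parameters $[\mu,\mu]$ give the trajectory of [9] with $h=2e$. If both ends of a segment have $\mu=\nu$, or the same $\mu$, or the same $\nu$, then so does the whole segment. Below, $[\mu,\nu]$ always denotes the current parameter.

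**Algorithm.**

**Step 0: Initialization.** Choose any $x^0\in\mathbb R^n$. Set
$$y^0:=Mx^0+q,\qquad\mu^0:=2\epsilon+25(\|x^0\|+\|y^0\|),\qquad p:=[\mu^0,\mu^0],\qquad K:=\lceil18\sqrt n\rceil.$$

**Step 1: Fixed trajectory.** Call Trace$([\epsilon,\epsilon],K)$. If it arrives, stop.

**Step 2: Reduction of the shift.** While $\nu>\epsilon$, call Trace$([\mu,\max\{\nu/2,\epsilon\}],K)$. After each such call that does not arrive, call Trace$([2\mu,\nu],K)$.

**Step 3: Reduction of the smoothing parameter.** While $\mu>\epsilon$, call Trace$([\max\{\mu/2,\epsilon\},\epsilon],K)$.

**Remark.**

1. An iteration solves two systems (2) with the same matrix and uses $O(n)$ further operations. Finding $\theta$ amounts to solving a quadratic equation.
2. The algorithm does not use $\Gamma$, and it does not require $x$ or $y$ to be nonnegative.

## 3 Some basic estimates

Assumption 1.1 is in force in Sections 3 and 4. We use one known result: if $M$ is positive semidefinite and $v=Mu+r$ has a positive solution, then it has exactly one positive solution with $uv=e$ [11, Chapter 4].

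For $\tau\ge0$ and $h>0$, the positive pair

$$(\tau x^*+h/2,\ \tau y^*+h/2)\tag{8}$$

satisfies $v=Mu+r(p)$. So (4) has a unique solution $(u(p),v(p))$, also when $\tau=0$. In particular, $u(0,2e)=e$.

For positive vectors $u,u'$, define $\delta(u,u')\ge0$ and $\ell(u,u')$ by

$$\delta(u,u')^2:=\sum_i\Big(\frac{u_i}{u_i'}+\frac{u_i'}{u_i}-2\Big),\qquad\ell(u,u'):=\|\log u-\log u'\|.$$

The power series of $\cosh$ gives

$$\ell\le\delta\le2\sinh(\ell/2).\tag{9}$$

We write $\delta(p,p')$ for $\delta(u(p),u(p'))$. Then

$$\delta(p,p')^2=-(u(p)-u(p'))^T(v(p)-v(p')).$$

The first proposition is a reversed triangle inequality along segments.

**Proposition 3.1** *If $p_0,\dots,p_k$ lie in this order on a line segment, then*
$$\sum_{j=1}^k\delta(p_{j-1},p_j)\le\delta(p_0,p_k).$$

*Proof:* We may assume that the points are distinct. Write $p_j-p_{j-1}=\theta_j(p_k-p_0)$, where $\theta_j>0$ and $\sum_j\theta_j=1$. Let $(\Delta_ju,\Delta_jv)$ be the change of $(u,v)$ from $p_{j-1}$ to $p_j$, and let $(\Delta u,\Delta v)$ be the total change.

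Since $r$ is linear, $\Delta_jv-\theta_j\Delta v=M(\Delta_ju-\theta_j\Delta u)$. Hence

$$0\le\sum_j\frac{(\Delta_ju-\theta_j\Delta u)^T(\Delta_jv-\theta_j\Delta v)}{\theta_j}=\delta(p_0,p_k)^2-\sum_j\frac{\delta(p_{j-1},p_j)^2}{\theta_j}.$$

The Cauchy-Schwarz inequality finishes the proof. ∎

**Proposition 3.2** *Let $p=(1/\mu,h)$ and $p'=(1/\mu',h')$. Put $s=u(p)+v(p)$, $s'=u(p')+v(p')$ and $g=(\mu h-\mu'h')/2$. Then*

(i) $h^Ts\le2n+\|h\|^2/2+\|h\|_\infty\Gamma/\mu$,

(ii) $\mu\mu'\,\delta(p,p')^2\le n(\mu-\mu')^2+\|g\|^2+g^T(\mu's'-\mu s)$.

*Proof:* Let $(u,v)$ and $(u',v')$ solve (4) for $p$ and $p'$.

(i) Let $(\tilde u,\tilde v)$ be the pair (8). Monotonicity gives $(u-\tilde u)^T(v-\tilde v)\ge0$. Therefore

$$h^Ts/2\le u^T\tilde v+v^T\tilde u\le n+\tilde u^T\tilde v=n+\|h\|^2/4+h^T(x^*+y^*)/(2\mu).$$

(ii) Monotonicity, applied to the two solutions of (3), gives
$$(\mu u-\mu'u'-g)^T(\mu v-\mu'v'-g)\ge0.$$
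Expand this, using $(\mu u-\mu'u')^T(\mu v-\mu'v')=n(\mu-\mu')^2-\mu\mu'\delta(p,p')^2$. ∎

The next proposition describes one Newton step. The use of $\delta$, and estimates of the type in (ii), follow Permenter's analysis of log-domain interior point methods [15].

**Proposition 3.3** *Let $w>0$, $p=(1/\mu,h)$ and $d=d(w,p)$.*

(i) *If $\tilde v=M\tilde u+r(p)$, $\xi=\tilde u/w$ and $\eta=w\tilde v$, then $2\|d\|\le\|\xi-\eta\|+\|\xi+\eta-2e\|$.*

(ii) *We have $\ell(w,u(p))\ge\log(1+\|d\|)$. If $\|d\|<1$, then $\ell(w,u(p))\le\|d\|/\sqrt{1-\|d\|}$.*

(iii) *Suppose that $\|d\|\le1/4$. Let $(\mu,x^+,y^+)$ be the Newton point for $p$, with scaling vector $w^+$. Then*
$$\|d(w^+,p)\|\le1/10,\qquad\|\Phi(\mu,x^+,y^+)+\mu h\|\le\mu/8.$$

*Proof:* (i) By (7) and monotonicity,

$$(\xi-e-d)^T(\eta-e+d)\ge0.\tag{10}$$

This is equivalent to $\|\xi-\eta-2d\|\le\|\xi+\eta-2e\|$, which implies (i).

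(ii) Take $(\tilde u,\tilde v)=(u(p),v(p))$ and put $\delta=\delta(w,u(p))$. Since $\xi\eta=e$, we have $(\xi-e)^T(\eta-e)=-\delta^2$ and $\|\xi-\eta\|^2\le\delta^2(\delta^2+4)$. So (10) yields

$$\|d\|^2-\delta\sqrt{\delta^2+4}\,\|d\|+\delta^2\le0.$$

Write $\delta=2\sinh(\varrho/2)$. Solving the quadratic inequality gives

$$1-\exp(-\varrho)\le\|d\|\le\exp(\varrho)-1.$$

By (9), $\varrho\le\ell$, and the first claim follows. For the second,
$$\ell^2\le\delta^2=\exp(\varrho)\,(1-\exp(-\varrho))^2\le\|d\|^2/(1-\|d\|).$$

(iii) Put $\tilde u=w(e+d)$ and $\tilde v=w^{-1}(e-d)$. These vectors are positive, and $\tilde u\tilde v=e-d^2\le e$. By (6), $w^+-(w^+)^{-1}=\tilde u-\tilde v$. Hence $w^+=\tilde u+c$ and $(w^+)^{-1}=\tilde v+c$ for some vector $c\ge0$.

It follows that $\xi=\tilde u/w^+$ and $\eta=w^+\tilde v$ have components in $(0,1]$, with $\xi_i\eta_i=1-d_i^2$. So $\xi_i,\eta_i\in[1-d_i^2,1]$. Part (i), applied at $w^+$, gives $\|d(w^+,p)\|\le\frac32\|d\|^2<1/10$.

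Finally, $c_i(\tilde u_i+\tilde v_i+c_i)=d_i^2$ and $\tilde u_i+\tilde v_i\ge1$, so $c_i\le d_i^2$. The last claim follows from $\Phi(\mu,x^+,y^+)+\mu h=-2\mu c$. ∎

## 4 A complexity analysis

We call the iterate *centered* if $\|d(w,p)\|\le1/10$ for the current parameter $p$. The first lemma bounds the length of a call by the divergence between its end points.

**Lemma 4.1** *Let Trace start at $p$ from a centered iterate, with target $\hat p$. Then all its iterates are centered. If it has reached $p'$ after $k$ iterations without arriving, then*
$$k\le9\,\delta(p,p')\le9\,\delta(p,\hat p).$$

*Proof:* The vector $d$ is affine in the parameter. So each iteration has $\theta>0$, and its new parameter $p^+$ satisfies $\|d(w,p^+)\|\le1/4$. By Proposition 3.3(iii), the new iterate is centered.

Consider an iteration from $p^-$ to $p^+$ with $\theta<1$. Then $\|d(w,p^+)\|=1/4$. By (9), the triangle inequality for $\ell$, and Proposition 3.3(ii),

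$$\delta(p^-,p^+)\ge\ell(w,u(p^+))-\ell(w,u(p^-))\ge\log\frac54-\frac{0.1}{\sqrt{0.9}}>\frac19.$$

Sum over the iterations and apply Proposition 3.1. ∎

**Lemma 4.2**

(i) *The iterate of Step 0 is centered.*

(ii) *If $\mu\le\mu^0$, then $\delta([\mu^0,\mu^0],[\mu,\mu])^2\le\Gamma/\mu$.*

(iii) *If $\mu/2\le\mu'\le2\mu$, then $\delta([\mu,\nu],[\mu',\nu])^2\le n/2$.*

(iv) *If $\nu/2\le\nu'\le\nu\le\mu$, then $\delta([\mu,\nu],[\mu,\nu'])^2\le2n+\nu\Gamma/\mu^2$.*

*Proof:* (i) Put $\sigma_i=(|x_i^0|+|y_i^0|)/\mu^0$. Then $\|\sigma\|\le1/25$ and $|\log w_i|\le\sigma_i/2$. Apply Proposition 3.3(i) with $\tilde u=e+x^0/\mu^0$ and $\tilde v=e+y^0/\mu^0$. We have

$$|\xi_i-1|+|\eta_i-1|\le2\big(\exp(\sigma_i/2)-1\big)+\sigma_i\exp(\sigma_i/2)\le\tfrac52\sigma_i.$$

Hence $\|d\|\le\frac52\|\sigma\|\le1/10$.

(ii) The parameter $[\mu^0,\mu^0]$ lies on the segment from $(0,2e)$ to $p=[\mu,\mu]$. By Proposition 3.1, the left side is at most

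$$\delta(e,u(p))^2=e^T(u(p)+v(p))-2n.$$

Proposition 3.2(i) with $h=2e$ bounds this by $\Gamma/\mu$.

(iii) Apply Proposition 3.2(ii). Here $g=0$.

(iv) Here $g=(\nu-\nu')e$ and $0\le\nu-\nu'\le\nu'$. Parts (ii) and (i) of Proposition 3.2 give

$$\mu^2\delta^2\le n(\nu-\nu')^2+\nu'\mu\,e^Ts'\le n(\nu-\nu')^2+n\mu^2+n\nu'^2+\nu'\Gamma.$$

Now use $(\nu-\nu')^2+\nu'^2\le\nu^2\le\mu^2$. ∎

We can now prove the main upper bound.

**Theorem 4.3** *Suppose that Assumption 1.1 holds. Let $\epsilon>0$ and $x^0\in\mathbb R^n$ be arbitrary.*

(i) *The algorithm stops at an $\epsilon$-solution $(x,y)$, which satisfies $\|\Phi(\epsilon,x,y)+2\epsilon e\|\le\epsilon/8$.*

(ii) *The total number of iterations is at most*

$$\begin{cases}1+9\sqrt{\Gamma/\epsilon}&\text{if }\Gamma\le4n\epsilon,\\[4pt] \lceil18\sqrt n\rceil\Big(1+4\Big\lceil\log_2\dfrac{\Gamma}{n\epsilon}\Big\rceil\Big)&\text{if }\Gamma>4n\epsilon.\end{cases}$$

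*In both cases this is $O(1+F(n,\Gamma/\epsilon))$.*

*Proof:* By Lemmas 4.1 and 4.2(i), all iterates are centered. A call that does not arrive has made $K$ iterations. So the divergence from its starting parameter, both to its final parameter and to its target, satisfies

$$\delta^2\ge(K/9)^2\ge4n.\tag{11}$$

By Lemmas 4.1 and 4.2(ii), Step 1 makes at most $\min\{K,\,1+9\sqrt{\Gamma/\epsilon}\}$ iterations. This proves (ii) if Step 1 arrives.

Otherwise Step 1 ends at some $[\mu_1,\mu_1]$. Then (11) and Lemma 4.2(ii) give

$$\epsilon<\mu_1\le\Gamma/(4n).$$

In particular, $\Gamma>4n\epsilon$. Put $L=\lceil\log_2(\Gamma/(n\epsilon))\rceil$.

By (11) and Lemma 4.2(iii), every call that changes only $\mu$ arrives. Throughout Step 2 we have $\nu\le\mu_1\le\mu$. Suppose that a call that reduces $\nu$ does not arrive. By (11) and Lemma 4.2(iv), its starting parameter satisfies

$$\mu^2\le\frac{\nu\Gamma}{2n}\le\frac{\Gamma^2}{8n^2}.$$

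So $\mu\le\Gamma/n$ still holds after the doubling that follows.

Thus $\mu$ stays in $[\epsilon,\Gamma/n]$. Step 2 therefore contains at most $L$ calls that do not arrive and at most $L$ doublings. It also contains at most $L$ calls that reduce $\nu$ and arrive. Step 3 contains at most $L$ calls. Each call makes at most $K$ iterations, which proves (ii).

The last iterate is a Newton point for $(1/\epsilon,2e)$ with $\|d\|\le1/4$. By (6), the numbers $x_i+\epsilon$ and $y_i+\epsilon$ are positive, and their product is at most $\epsilon^2$. Hence $-\epsilon<\min\{x_i,y_i\}\le0$. Together with Proposition 3.3(iii), this proves (i). ∎

We now return to the setting of [9]. There $h\ge e$ is fixed, and for $\alpha<1$ the neighborhood is

$$\mathcal N(\alpha)=\{(\mu,x,y):\ y=Mx+q,\ \|\Phi(\mu,x,y)+\mu h\|\le\alpha\mu\}.$$

A feasible interior point $(\mathring x,\mathring y)$ is assumed. The constant in Theorem 4.3 of [9] satisfies

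$$\bar\gamma\ \ge\ \frac{(\mathring x+\frac12\|h\|\mu^0e)^T(\mathring y+\frac12\|h\|\mu^0e)}{\min_i\{\mathring x_i,\mathring y_i\}}\ \ge\ \Gamma+n\|h\|\mu^0.\tag{12}$$

The first inequality follows from the definition (21) in [9]. The second uses $\mathring x^T\mathring y\ge\mathring x^Ty^*+\mathring y^Tx^*$, which holds by monotonicity.

**Corollary 4.4** *In this setting, let $\alpha\le1/2$, $(\mu^0,x^0,y^0)\in\mathcal N(\alpha)$ and $0<\epsilon\le\mu^0$. Put $h^0=-\Phi(\mu^0,x^0,y^0)/\mu^0$. Started at $(1/\mu^0,h^0)$, the call Trace$((1/\epsilon,h),\infty)$ stays in $\mathcal N(\alpha+1/8)$. It reaches a point of $\mathcal N(1/8)$ with $\mu=\epsilon$ in at most*

$$1+24\sqrt{\|h\|_\infty\,\bar\gamma/\epsilon}$$

*iterations.*

*Proof:* Since $\|h^0-h\|\le\alpha$, we have $h/2\le h^0\le3h/2$. The starting point solves (3) for its parameter, so $d=0$ there. Every parameter $(\tau,h')$ on the segment has $\|h'-h\|\le\alpha$. The claims on neighborhoods now follow from Proposition 3.3(iii).

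Apply Proposition 3.2 with $p=(1/\mu^0,h^0)$ and $p'=(1/\epsilon,h)$. Since $n\le\|h\|^2$ and $\|g\|\le\mu^0\|h\|$,

$$\begin{aligned}\delta(p,p')^2&\le\frac{2\|h\|^2\mu^0}{\epsilon}+\frac{(h^0)^Ts'+h^Ts}{2}\\ &\le\frac{2\|h\|^2\mu^0}{\epsilon}+\frac34h^Ts'+(h^0)^Ts\ \le\ \frac{7\|h\|^2\mu^0+\frac94\|h\|_\infty\Gamma}{\epsilon}.\end{aligned}$$

By (12), this is at most $7\|h\|_\infty\bar\gamma/\epsilon$. Lemma 4.1 completes the proof. ∎

## 5 A lower bound

A *Newton-system method* is given $n$, $q$, $\epsilon$ and an upper bound $\Gamma$ on the $\ell_1$-norm of a solution, but it is not given $M$. It submits systems (2) one at a time, receives their solutions, and finally outputs $x$. Each choice is an arbitrary deterministic function of the information received so far. Only the systems are counted.

A product with $M$ is the case $D_x=I$, $D_y=0$. So our algorithm is a Newton-system method, as is that of [9].

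We use a resisting oracle in the sense of Nemirovsky and Yudin [14]: the matrix is built while the method runs. We construct $C$ with $\|C\|<1$ and set $M=(I-C)(I+C)^{-1}$. For $s=x+Mx$, we then have

$$Cs=x-Mx,\qquad4x^TMx=\|s\|^2-\|Cs\|^2.\tag{13}$$

In particular, $M$ is positive definite. With $s=\Delta x+M\Delta x$, a system (2) becomes a *query*

$$s=DCs+r,\tag{14}$$

where $D=(D_x+D_y)^{-1}(D_y-D_x)$ and $r=2(D_x+D_y)^{-1}(r_2-D_yr_1)$. Since $\|D\|\le1$, the query has a unique solution. The pair $(s,Cs)$ determines $(\Delta x,\Delta y)$.

The solution of our LCP will be supported on a chain of blocks of coordinates, with amplitudes that decay at the rate $1-\Theta(1/\sqrt n)$. Each query reveals one more block.

Put

$$k=60000,\qquad m=\lfloor(n-1)/k\rfloor,\qquad\lambda=1-216/\sqrt m,\qquad\vartheta=24\log n.$$

Fix an absolute constant $n_0$ such that, for all $n\ge n_0$,

$$\lambda\ge0.9,\qquad10^4+\vartheta^2\sqrt m/24\le m/4.\tag{15}$$

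Let $n\ge n_0$. Fix $m$ disjoint *blocks* of $k$ indices in $\{2,\dots,n\}$. We write $\|z\|_J$ for the norm of the restriction of $z$ to a block $J$.

Let $a_0$ be the first unit vector. At stage $t\ge1$ we choose an unused block $J_t$, a matrix $R_t$, and a diagonal matrix $S_t$ with entries $\pm1$ on $J_t$ and $0$ elsewhere. Two orthonormal vectors are supported on $J_t$. The vector $a_t$ has all its entries there equal to $1/\sqrt k$. The vector $b_t$ has half of them equal to $1/\sqrt k$ and half equal to $-1/\sqrt k$. Define

$$U_t=\sum_{j=1}^tS_j\big(\lambda a_ja_{j-1}^T+b_jb_j^T\big),\qquad P_t=R_t\cdots R_1,\qquad C_t=U_tP_t,$$

$$E_t=\operatorname{span}\{a_0,\dots,a_{t-1},b_1,\dots,b_t\}.$$

At the start, $U_0=C_0=0$, $P_0=I$ and $E_0=\{0\}$. Let $\Pi_t$ be the orthogonal projection onto $E_t$. The vectors $S_ja_j$ and $S_jb_j$ are orthonormal, so $\|U_tz\|\le\|\Pi_tz\|$ for all $z$.

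**Lemma 5.1** *Suppose that query $t$ is presented at stage $t$, for $t\le m/4$. The choices can be made so that the following hold at every stage.*

(i) *$R_t=I-\chi_t\omega_t\omega_t^T/\|\omega_t\|^2$, where $0<\chi_t<2$, $\omega_t\perp E_{t-1}$ and $0<\|\omega_t\|\le3$.*

(ii) *$|\omega_t^Ta_{t-1}|\le0.0725$, $\ |\omega_t^Ta_t|\le0.02$ and $|\omega_t^Tb_t|\ge0.23$.*

(iii) *$\displaystyle Z_t:=\sum_{j=1}^t\exp\Big(\vartheta\sum_{i=j+1}^t\lambda^{i-j}\big(\|\omega_j\|_{J_i}-9/\sqrt m\big)\Big)\le t$.*

(iv) *$\|C_t\|<1$, and the solution $s^t$ of query $t$ with $C=C_t$ satisfies $P_ts^t\in E_t$.*

*Proof:* We use induction on $t$. Let $(D,r)$ be query $t$, and put

$$G=(I-DC_{t-1})^{-1},\qquad Q=(I-\Pi_{t-1})P_{t-1}G,\qquad T=QD.$$

Write $Qr=cf$, where $c\ge0$ and $f$ is a unit vector orthogonal to $E_{t-1}$. If $Qr=0$, any such $f$ will do.

We first show that

$$\|Tz\|\le\|z\|\quad\text{if }z\text{ is supported on an unused block.}\tag{16}$$

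The vector $g=GDz$ satisfies $g=D(C_{t-1}g+z)$. The vectors $C_{t-1}g$ and $z$ have disjoint supports, and $\|P_{t-1}\|\le1$ by (i). Hence

$$\|P_{t-1}g\|^2\le\|g\|^2\le\|C_{t-1}g\|^2+\|z\|^2\le\|\Pi_{t-1}P_{t-1}g\|^2+\|z\|^2.$$

Since $Tz=(I-\Pi_{t-1})P_{t-1}g$, this proves (16).

*Choice of the block.* We use a pessimistic estimator, as in [16]. Call an unused block $J$ *admissible* if $\|f\|_J\le0.01$ and

$$X_j(J):=\vartheta\lambda^{t-j}\|\omega_j\|_J\le1\quad\text{for all }j<t.$$

The first condition excludes at most $10^4$ blocks. The second excludes at most

$$\sum_{j<t}9\vartheta^2\lambda^{2(t-j)}\le\frac{9\vartheta^2}{1-\lambda}=\frac{\vartheta^2\sqrt m}{24}.$$

By (15), at least $m/2$ blocks are admissible. So the average of $\|\omega_j\|_J$ over the admissible blocks is at most $3\sqrt{2/m}$.

Since $\exp(X)\le1+2X$ on $[0,1]$, the average of $\exp(X_j(J))$ is at most $\exp(9\vartheta\lambda^{t-j}/\sqrt m)$. Therefore the average of $Z_t$ over the admissible choices of $J_t$ is at most $Z_{t-1}+1$. Choose an admissible $J_t$ for which (iii) holds.

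*Choice of the signs.* Put

$$\varphi=\tfrac{15}{16}f^Ta_{t-1},\qquad\kappa=\varphi a_{t-1}+\tfrac14b_t,\qquad\zeta=\lambda\varphi a_t+\tfrac14b_t.$$

Then $\|\zeta\|\le\|\kappa\|<1$ and $\|\zeta\|_\infty^2\le2/k$. For independent uniform signs in $S_t$ and any unit vector $z$, (16) gives

$$\mathbb E\,(z^TTS_t\zeta)^2=\sum_{i\in J_t}(T^Tz)_i^2\,\zeta_i^2\le2/k.$$

Sum this over $z=a_{t-1},a_t,b_t$. Since $6/k=10^{-4}$, some choice of signs satisfies

$$|z^TTS_t\zeta|\le0.01\qquad(z=a_{t-1},a_t,b_t).\tag{17}$$

Replacing $S_t$ by $-S_t$ if necessary, we also have $f^TTS_t\zeta\ge0$.

*Choice of $R_t$.* Put

$$\rho=f+TS_t\zeta,\qquad\omega_t=\rho-\kappa,\qquad R_t=I-\frac{\omega_t\omega_t^T}{\omega_t^T\rho}.$$

We have $\|\kappa\|<1\le f^T\rho\le\|\rho\|\le2$. So $0<\|\omega_t\|\le3$ and

$$2\omega_t^T\rho=\|\omega_t\|^2+\|\rho\|^2-\|\kappa\|^2>\|\omega_t\|^2.$$

Both $\rho$ and $\kappa$ are orthogonal to $E_{t-1}$. This proves (i). Note also that $R_t\rho=\kappa$.

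By (17) and $\|f\|_{J_t}\le0.01$,

$$|\omega_t^Ta_{t-1}|\le\tfrac1{16}+0.01,\qquad|\omega_t^Ta_t|\le0.02,\qquad|\omega_t^Tb_t+\tfrac14|\le0.02.$$

This proves (ii).

*Proof of (iv).* Each factor of $C_t$ has norm at most $1$. Suppose that $\|C_tz\|=\|z\|$. By (i), $R_j$ preserves the norm only of vectors orthogonal to $\omega_j$, and it fixes those vectors. So $\omega_j^Tz=0$ for all $j\le t$, and $\|U_tz\|=\|z\|$.

Since $\lambda<1$, the last equality forces $z\in\operatorname{span}\{b_1,\dots,b_t\}$. If $z\ne0$, let $j$ be the largest index with $b_j^Tz\ne0$. Then $\omega_j^Tz\ne0$ by (i) and (ii), a contradiction. Hence $\|C_t\|<1$.

Now put $s=G(r+cDS_t\zeta)$. Then $(I-\Pi_{t-1})P_{t-1}s=c\rho$, so

$$P_ts=\Pi_{t-1}P_{t-1}s+c\kappa\in E_t.$$

Since $U_t\kappa=S_t\zeta$, we obtain $C_ts=C_{t-1}s+cS_t\zeta$. By the definition of $G$, this gives $s=DC_ts+r$. Thus $s=s^t$. ∎

The next lemma shows that the construction can be stopped at any stage, and that the resulting LCP has a small solution.

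**Lemma 5.2** *Stop after $N$ stages, where $1\le N\le m/4$, and set $C=C_N$. Let $\alpha_t=\lambda^t\Gamma/\sqrt n$ and $\bar q=-\alpha_0a_0/2$.*

(i) *For each $t\le N$, query $t$ with the matrix $C$ has the solution $s^t$, and $Cs^t=C_ts^t$.*

(ii) *The LCP with data $(M,\bar q)$ has a solution $(x^*,y^*)$ with $e^T(x^*+y^*)\le\Gamma/216$.*

(iii) *If $x+Mx=s^N$ and $y=Mx+\bar q$, then $4(x^*-x)^T(y^*-y)\ge\alpha_N^2$.*

*Proof:* (i) For $j>t$, the matrix $R_j$ fixes $E_t$ pointwise. Also $U_N=U_t$ on $E_t$. By Lemma 5.1(iv), $Cs^t=C_ts^t$, so $s^t$ still solves the query.

(ii) Each term of $Z_N$ is at most $n$. Hence, for every $t\le N$,

$$\sum_{j=t+1}^N\lambda^{j-t}\|\omega_t\|_{J_j}\le\frac{\log n}{\vartheta}+\frac{9}{\sqrt m\,(1-\lambda)}=\frac1{12}.\tag{18}$$

We construct a vector

$$\psi=\alpha_0a_0+\sum_{t=1}^N(\alpha_ta_t+\beta_tb_t)$$

with $\omega_t^T\psi=0$ and $|\beta_t|\le\alpha_t$ for all $t$. Since $\omega_t\perp E_{t-1}$, the equation $\omega_t^T\psi=0$ determines $\beta_t$ from $\beta_{t+1},\dots,\beta_N$. Suppose that $|\beta_j|\le\alpha_j$ for $j>t$. Then Lemma 5.1(ii) and (18) give

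$$\begin{aligned}0.23\,|\beta_t|&\le0.0725\,\alpha_{t-1}+0.02\,\alpha_t+\sqrt2\sum_{j>t}\alpha_j\|\omega_t\|_{J_j}\\ &\le\Big(\frac{0.0725}{0.9}+0.02+\frac{\sqrt2}{12}\Big)\alpha_t\ <\ 0.22\,\alpha_t.\end{aligned}$$

Backward induction therefore yields $\psi$. It satisfies $\psi\ge0$ and $P_N\psi=\psi$, so

$$C\psi=U_N\psi=\sum_{t=1}^NS_t(\alpha_ta_t+\beta_tb_t).$$

Put $x^*=(\psi+C\psi)/2$ and $y^*=(\psi-C\psi)/2+\bar q$. Then $y^*=Mx^*+\bar q$. In the first coordinate, $(x_1^*,y_1^*)=(\alpha_0/2,0)$. In every other coordinate, $(x_i^*,y_i^*)$ is $(\psi_i,0)$ or $(0,\psi_i)$. So $(x^*,y^*)$ solves the LCP, and

$$e^T(x^*+y^*)\le e^T\psi\le\frac{\sqrt k\,\alpha_0}{1-\lambda}\le\frac{\Gamma}{216}.$$

(iii) Put $z=\psi-s^N=(I+M)(x^*-x)$. We have $P_Ns^N\in E_N$ and $a_N\perp E_N$, so $a_N^TP_Nz=\alpha_N$. Hence

$$\|Cz\|^2\le\|\Pi_NP_Nz\|^2\le\|z\|^2-\alpha_N^2.$$

Now apply (13). ∎

An LCP with a positive definite matrix has a unique solution and a feasible interior point [3]. So the instances in the next theorem also satisfy the assumptions of [9].

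**Theorem 5.3** *There is an absolute constant $c>0$ with the following property. Let $n\ge1$ and $\Gamma,\epsilon>0$. Suppose that a deterministic Newton-system method finds an $\epsilon$-solution of every $n$-dimensional LCP whose matrix is positive definite (not necessarily symmetric) and whose solution has $\ell_1$-norm at most $\Gamma$. Then on one of these problems it solves at least*

$$c\,\min\{n,\ F(n,\Gamma/\epsilon)\}-2$$

*systems.*

*Proof:* First let $n\ge n_0$ and $\Gamma\ge17n\epsilon$. Let $H$ be the worst-case number of systems. If $H+2>m/4$, the bound holds. So assume that $H+2\le m/4$.

We use stage 1 to fix the product $Me$, and we give the method the vector

$$q=\bar q+\epsilon(e-Me).$$

Its systems are answered by the following stages. By Lemma 5.2(i), all answers are correct for the final matrix, wherever the construction is stopped.

We check that $(M,q)$ belongs to the stated class, again wherever the construction is stopped. The pair $(x^*+\epsilon e,\,y^*+\epsilon e)$ is feasible for $(M,q)$. Let $(x^\circ,y^\circ)$ be the solution of this LCP. Monotonicity gives

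$$\epsilon\,e^T(x^\circ+y^\circ)\le(x^*+\epsilon e)^T(y^*+\epsilon e)\le\epsilon\Gamma/216+n\epsilon^2\le\epsilon\Gamma.$$

So the method stops after at most $H$ systems, and its output $x'$ gives an $\epsilon$-solution for $(M,q)$.

We use one last stage, numbered $N\le H+2$, for the product of $M$ with $x=x'-\epsilon e$. Then $s^N=x+Mx$. Put $y=Mx+\bar q$, which equals $Mx'+q-\epsilon e$. We have

$$-2\epsilon\le\min\{x_i,y_i\}\le0\qquad(i=1,\dots,n).$$

Consequently $x^Ty\le4n\epsilon^2$ and $x,y\ge-2\epsilon e$. Lemma 5.2 now gives

$$\frac{\lambda^{2N}\Gamma^2}{n}\le4\big(x^Ty-y^Tx^*-x^Ty^*\big)\le16n\epsilon^2+\frac{\epsilon\Gamma}{27}\le\epsilon\Gamma.$$

Since $\log(1/\lambda)\le(1-\lambda)/\lambda\le240/\sqrt m$, we obtain

$$H+2\ge N\ge\frac{\sqrt m}{480}\log\frac{\Gamma}{n\epsilon}.$$

This proves the theorem in the present case.

In general, put $n'=\min\{n,\lfloor\Gamma/(17\epsilon)\rfloor\}$. If $n'<n_0$, then $\min\{n,F(n,\Gamma/\epsilon)\}$ is bounded by an absolute constant, and the claim is trivial for small $c$.

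It remains to treat $n_0\le n'<n$. Padding $M$ with an identity block and $q$ with zeros turns the method into one for dimension $n'$, with no more systems. The case already proved gives $H+2=\Omega(\sqrt{n'})=\Omega(\sqrt{\Gamma/\epsilon})$. This suffices, because $F(n,\Gamma/\epsilon)\le\sqrt{\Gamma/\epsilon}$. ∎

The term $n$ cannot be removed, since $n$ products reveal $M$. Combining this observation with Theorems 4.3 and 5.3 gives the following.

**Corollary 5.4** *Consider monotone LCPs that have a solution of $\ell_1$-norm at most $\Gamma$. Up to an additive constant, the least worst-case number of systems with which a deterministic Newton-system method finds an $\epsilon$-solution is*

$$\Theta\Big(\min\Big\{n,\ \sqrt n\,\log\Big(1+\sqrt{\tfrac{\Gamma}{n\epsilon}}\Big)\Big\}\Big).$$

*The algorithm of Section 2 attains this order whenever $F(n,\Gamma/\epsilon)\le n$.*

## 6 Concluding remarks

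We have replaced the bound $O(n\bar\gamma^4/\epsilon^4)$ of [9] by $O(1+F(n,\Gamma/\epsilon))$, without assuming a feasible interior point. Two changes account for this. Steps measured by $\|d\|$, together with Proposition 3.1, give the square-root bound along the original trajectory. Reducing the shift separately from the smoothing parameter gives the logarithmic bound.

The lower bound counts Newton systems rather than arithmetic operations. Its constants are poor and have not been optimized. It does not restrict methods that read the entries of $M$ or of an inverse. For example, Jiang, Kyng and Zöcklein [10] solve linear programs in logarithmically many iterations, each of which computes a full inverse and runs a randomized inner method.

Our construction uses nonsymmetric matrices and relies on the method being deterministic. It does not settle the complexity for randomized methods, for methods that also use $M^T$, or for the subclasses of symmetric LCPs and linear programs.
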